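\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathcal B}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }

\title{Counting the division rates compatible with\\ the sizes of the largest cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can be learnt about cell division from an instrument that only detects the cells above a certain size? We study this question for the steady profile of the \emph{incremental} or \emph{adder} model, with exponential growth and equal division. The datum is the exact size distribution above a threshold, which may be arbitrarily high. If the division rate $B(a)$ is proportional to $a^\gamma$, $\gamma>0$, for large increments $a$, we prove that this datum determines all of $B$, among all division rates. If we only assume $\int_0^aB\sim\beta a^{1+\gamma}$, uniqueness may fail. Provided that $2^{1+1/\gamma}$ is not an integer, the largest number of such rates sharing the same datum is then exactly $\lfloor 2^{1+1/\gamma}\rfloor$. In particular, it is two for all $\gamma>1/\log_2(3/2)\simeq1.71$. A constant rate shares its datum with a continuum of others.
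\end{abstract}

\section*{Introduction}

A snapshot of cell sizes is much easier to obtain than a film of dividing cells, and this has motivated many works on the recovery of division rates from steady size distributions. The size-structured model was treated first \cite{PZ,DHRR}. Doumic, Olivier and Robert \cite{DOR} then turned to the incremental model \cite{Jun}, in which division is triggered by the size added since birth. They showed that this hidden dependence can be recovered by a deconvolution formula; see also \cite[Section 4.3]{DH}.

Their formula takes the Fourier transform of the whole size distribution. However, the high-throughput devices that they have in view, flow cytometers and Coulter counters, are commonly run with a lower threshold, under which cells are discarded together with debris. In the size-structured model, the steady equation above the threshold does not involve the division rate below it. The incremental model is different, since a large cell may have any increment. Could the large cells alone determine the division rate?

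We have not found this question in the literature. The large-size asymptotics of the model have been studied \cite{Genthon}, but in the direct sense, from the rate to the distribution.

\subsection*{The incremental model and its steady profile}

Cells grow at speed $g(x)=\tau x$ and split into two equal parts. A cell of size $x$ and increment $a$ divides at rate $g(x)B(a)$. We call \emph{division rate} any function $0\le B\in L^1_{loc}([0,\infty))$ such that $S_B(a)=O(a^{-\varepsilon})$ for some $\varepsilon>0$, where
\[
S_B(a)=\exp\Big(-\int_0^aB\Big),\qquad f_B=BS_B .
\]
Rates that agree almost everywhere are identified. The Malthus parameter is $\tau$, and the steady profile solves
\begin{equation}\label{eq:U}
U+\partial_a(xU)+\partial_x(xU)+xB(a)U=0,\qquad U(0,x)=8\int_0^\infty B(a)U(a,2x)\,da .
\end{equation}
Let $A,A_1,A_2,\dots$ be independent with density $f_B$, and let $p_B$ be the density of
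\[
X=\sum_{k\ge1}2^{-k}A_k ,
\]
the stationary birth size along a lineage. Since $2X$ and $X+A$ have the same law,
\[
U_B(a,x)=C_B\,x^{-2}S_B(a)\,p_B(x-a)
\]
solves \eqref{eq:U}. This form of the solution is that of Gabriel and Martin \cite{GM}, who also study its uniqueness. We take it as the definition of $U_B$. The size distribution is then
\begin{equation}\label{eq:Ux}
U_{B,x}(x)=\int_0^\infty U_B(a,x)\,da=\frac{C_B}{x^2}\,\PP(X\le x<X+A)=\frac{C_B}{x^2}\,\PP\Big(\frac x2<X\le x\Big),
\end{equation}
with $C_B=2/\E[1/X]$. This expectation is finite because $\PP(X\le2^{-n}\varepsilon)\le\PP(A\le\varepsilon)^n$ for all $\varepsilon>0$.

\subsection*{Mathematical formulation of the truncated inverse problem}

The proportion of undetected cells is unknown, so we only observe $U_{B,x}$ up to a factor. We say that $B$ and $\tilde B$ are \emph{indistinguishable above $\ell$} if $U_{B,x}$ and $U_{\tilde B,x}$ are proportional on $[\ell,\infty)$, and \emph{indistinguishable} if this holds for some $\ell>0$.

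\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\centering
How many division rates can be indistinguishable from one another?
\end{minipage}}
\end{center}

The answer depends on the growth of $B$. For $\gamma>0$, let $\BB_\gamma$ be the set of division rates such that
\[
\int_0^aB\sim\beta a^{1+\gamma}\quad(a\to\infty)\qquad\text{for some }\beta>0,
\]
and set
\[
\rho=1+\frac1\gamma,\qquad q=2^\rho>2 .
\]
We prove the following.
\begin{itemize}
\item A rate that is exactly proportional to $a^\gamma$ for large $a$, and arbitrary before, is indistinguishable from no other rate. This covers the test case $B(a)=a^2$ of \cite{DOR}.
\item If $q$ is not an integer, the largest number of mutually indistinguishable rates in $\BB_\gamma$ is $\lfloor q\rfloor$. If $q$ is an integer, we only prove that this number is at least $q-1$.
\item A constant rate is indistinguishable from a continuum of rates, above any threshold.
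\end{itemize}

The closest mathematical results concern measures determined by their restriction to a half-line. For measures with an unbounded, superexponentially light tail, the $n$-th convolution power is determined by its restriction to that tail if $n\ge3$, but not always if $n=2$; see \cite{Ost,GOU,Blank}. See also \cite{Ul} for convolutions of laws of the same type, and \cite{Kw} for random walks. From this line of work we borrow the idea of studying the zeros of a Laplace transform. Here $p_B$ is an infinite convolution of dilates of one density, and uniqueness is replaced by a finite multiplicity that depends on the tail. We also use Azarin's rescaled subharmonic limits \cite{Azarin}, in the spirit of the approach of Eremenko and Sodin to value distribution \cite{ES}.

Section~\ref{sec:ref} restates the problem in terms of entire functions. Uniqueness is proved in Section~\ref{sec:uni} and the upper bound in Section~\ref{sec:up}. Indistinguishable rates are constructed in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open.

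\section{Reformulation in terms of entire functions}\label{sec:ref}

We write $\hat\eta(z)=\int_0^\infty e^{za}\eta(a)\,da$, and set $F=\hat f_B$ and $\Phi=\hat p_B$. Objects attached to $\tilde B$ carry a tilde. By independence,
\begin{equation}\label{eq:Phi}
\Phi(z)=\prod_{k\ge1}F(2^{-k}z),\qquad \Phi(2z)=F(z)\Phi(z).
\end{equation}
Up to a constant, $\Phi(i\xi)$ is the denominator $\mathcal G_B^*(\xi)$ in the formula of \cite{DOR}. Its zeros are an obstacle there. Here the complex zeros are the source of rigidity: when $F$ is entire, $\Phi(z)$ divides $\Phi(2z)$.

\begin{lemma}\label{lem:ref}
\begin{enumerate}
\item[(i)] $B$ and $\tilde B$ are indistinguishable above $\ell$ if and only if $p_{\tilde B}=c\,p_B$ a.e.\ on $(\ell/2,\infty)$ for some $c>0$.
\item[(ii)] $B\in\BB_\gamma$ if and only if $\Phi$ is entire and $\log\Phi(r)\sim\sigma r^\rho$ as $r\to+\infty$, for some $\sigma>0$. In this case $F$ is entire and $\log F(r)\sim(q-1)\sigma r^\rho$.
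\item[(iii)] Let $B\in\BB_\gamma$, and let $\tilde B\ne B$ be indistinguishable from $B$. Then $\tilde B\in\BB_\gamma$ and $\tilde\Phi=c\Phi+E$, where $E$ is the transform of a nonzero integrable function with compact support. Moreover,
\begin{equation}\label{eq:div}
\tilde\Phi(z)\big(F(z)-\tilde F(z)\big)=F(z)E(z)-E(2z).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Point (i) follows from \eqref{eq:Ux} and from $\PP(X>x/2)=\sum_{k\ge0}\PP(2^{k-1}x<X\le2^kx)$.

For $r\ge0$, convexity and \eqref{eq:Phi} give $\Phi(r)\le F(r)\le\Phi(2r)$, so $F$ is entire if and only if $\Phi$ is. By Kasahara's Tauberian theorem \cite[Theorem 4.12.7]{BGT}, $B\in\BB_\gamma$ if and only if $F$ is entire and $\log F(r)\sim sr^\rho$ for some $s>0$. By \eqref{eq:Phi}, this is equivalent to $\log\Phi(r)\sim sr^\rho/(q-1)$, which proves (ii).

In (iii), $E$ is the transform of $p_{\tilde B}-cp_B$. If $E\equiv0$, then $c=1$ and $\tilde F=F$ by \eqref{eq:Phi}, which is excluded. Point (ii) gives $\tilde B\in\BB_\gamma$. Finally, $\tilde\Phi F=c\Phi(2\cdot)+FE$ and $\tilde\Phi\tilde F=c\Phi(2\cdot)+E(2\cdot)$.
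\end{proof}

We use the following classical facts. Unless stated otherwise, subharmonic functions converge in the sense of $L^1_{loc}$.
\begin{itemize}
\item[(S1)] Let $w_n$ be subharmonic on a domain and locally uniformly bounded above. Either $w_n\to-\infty$ locally uniformly, or a subsequence converges to a subharmonic function. If $w_n\to w$, then $\limsup_n\sup_Kw_n\le\sup_Kw$ for every compact $K$ \cite[Theorem 4.1.9]{Hor}.
\item[(S2)] An inequality between two subharmonic functions that holds a.e.\ holds everywhere. The value of a subharmonic function at a point is its upper limit along any segment ending there \cite[Sections 2.7 and 3.8]{Ran}.
\item[(S3)] Let $H\not\equiv0$ be entire with $\log|H(z)|\le C(1+|z|^\rho)$, and fix $\sigma>0$. As $t\to\infty$, the functions $(\sigma t^\rho)^{-1}\log|H(tz)|$ are relatively compact. We call their cluster points the \emph{limit functions} of $H$. The indicator
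\[
\chi_H(\theta)=\limsup_{t\to\infty}\,(\sigma t^\rho)^{-1}\log|H(te^{i\theta})|
\]
is finite and continuous, and $\chi_H(\theta)r^\rho$ is the maximum of $w(re^{i\theta})$ over all limit functions $w$ \cite[Chapter 3]{Azarin}.
\end{itemize}
Since $\rho>1$, the limit functions of a nonzero function of exponential type are nonpositive. By (S1) and the maximum principle they vanish identically, and so does the indicator.

A first consequence is that changing a rate on a bounded interval always shows in the largest cells.

\begin{prop}\label{prop:loc}
Let $\gamma>0$ and $B\in\BB_\gamma$. If $\tilde B$ is indistinguishable from $B$ and $\tilde B(a)=B(a)$ for large $a$, then $\tilde B=B$.
\end{prop}

\begin{proof}
Assume $\tilde B\neq B$. The densities $f_{\tilde B}$ and $f_B$ are proportional for large $a$. The factor is $1$, because $\tilde F(r)/F(r)\to1$ by \eqref{eq:Phi} and Lemma~\ref{lem:ref}. Hence $F-\tilde F$ is of exponential type. Dividing \eqref{eq:div} by $F$ on the positive axis, we get $\chi_E(0)\le1-(q-1)<0$, whereas $\chi_E=0$.
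\end{proof}

\section{Uniqueness for rates ending with a power law}\label{sec:uni}

In the next statement, nothing is assumed about the competing rate.

\begin{prop}\label{prop:uni}
Let $B$ be a division rate such that $B(a)=\beta a^\gamma$ for $a\ge a_0$, with $\beta,\gamma>0$ and $a_0\ge0$. Every division rate indistinguishable from $B$ is equal to $B$.
\end{prop}

\begin{proof}
Assume that $\tilde B\ne B$ is indistinguishable from $B$, and let $E$ be given by Lemma~\ref{lem:ref}. We count the zeros of $\tilde\Phi$ near the ray $\arg z=\pi/(2\rho)$ in two ways.

We have $F=W+E_0$, where $E_0$ is the transform of an integrable function supported in $[0,a_0]$, and $W$ is a positive multiple of the transform of a Weibull density:
\[
W(z)=c_1\sum_{n\ge0}\Gamma\Big(1+\frac n{1+\gamma}\Big)\frac{(c_2z)^n}{n!},\qquad c_1,c_2>0.
\]
Wright's expansion \cite{Wright}, recalled in \cite[Theorem 4]{Paris}, gives $c_3,s>0$ such that
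\begin{equation}\label{eq:W}
W(z)=c_3z^{\rho/2}e^{sz^\rho}(1+o(1))+O(1),\qquad |z|\to\infty,\quad|\arg z|\le\frac{3\pi}{4\rho}.
\end{equation}

\step{First step. Choice of a sequence of windows.}
Let $\eta\ne0$ be integrable with compact support in $[0,\infty)$, and let $\ell_\eta>0$ be the right end of its support. The Ahlfors--Heins theorem \cite[Section 7.2]{Boas} states that, for $|\theta|<\pi/2$,
\[
r^{-1}\log|\hat\eta(re^{i\theta})|\to\ell_\eta\cos\theta
\]
as $r\to\infty$ outside a set of finite logarithmic measure. By the Borel--Cantelli lemma, for almost every $r_0\in[1,2]$ the sequence $2^nr_0$ eventually avoids this set. We can therefore choose $z_0=r_0e^{i\pi/(2\rho)}$ such that $\Phi(2^nz_0)\ne0$ for all $n\ge0$, and
\[
2^{-n}\log|E(2^nz_0)|\to d>0,\qquad 2^{-n}\log|E_0(2^nz_0)|\to b>0\quad\text{if }E_0\not\equiv0 .
\]
If $E_0\equiv0$, we set $b=0$.

Let $\nu=q/2>1$. For $|\omega|<\nu^n$ and $H$ entire, define
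\[
z_n(\omega)=2^nz_0\big(1+\nu^{-n}z_0^{-\rho}\omega\big)^{1/\rho},\qquad [H]_n(\omega)=2^{-n}\log|H(z_n(\omega))|.
\]
The functions $[H]_n$ are subharmonic. For $\omega$ in a compact set and $n$ large,
\[
\Re z_n(\omega)^\rho=2^n\Re\omega,\qquad z_n(\omega)=2^nz_0+o(2^n),\qquad 2z_n(\omega)=z_{n+1}(\nu\omega).
\]

\step{Second step. Limits in the windows.}
The bound $|\hat\eta(z)|\le Ce^{\ell_\eta\Re z}$, valid for $\Re z\ge0$, gives $\limsup[E]_n\le d$ locally uniformly. As $[E]_n(0)\to d$, (S1) and the maximum principle yield $[E]_n\to d$. In the same way, $[E_0]_n\to b$ if $E_0\not\equiv0$.

We shall repeatedly use the following rule. If $[H_1]_n\to w_1$ and $[H_2]_n\to w_2$ on a domain where $w_1\ne w_2$ a.e., then $[H_1+H_2]_n\to\max(w_1,w_2)$ there. Indeed, this holds locally in measure, hence in $L^1_{loc}$ by (S1). With \eqref{eq:W}, we obtain
\[
[F]_n\to\max(s\Re\omega,b)\qquad\text{on }\Pi=\{\Re\omega>0\}.
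\]
Moreover, $[F]_n$ is locally uniformly bounded above on $\mathbb C$, and $[F]_n(0)\to b$.

Fix a disc centred at $0$, and $n_0$ such that $z_{n_0}$ is defined on its closure. For $K\le n-n_0$, \eqref{eq:Phi} gives
\[
[\Phi]_n(\omega)=\sum_{k=1}^K2^{-k}[F]_{n-k}(\nu^{-k}\omega)+2^{-K}[\Phi]_{n-K}(\nu^{-K}\omega).
\]
The choice $K=n-n_0$ shows that $[\Phi]_n$ is bounded above on the disc and bounded below at $0$, uniformly in $n\ge n_0$. By the submean inequality, the last term is then $O(2^{-K})$ in $L^1$ of the disc, uniformly in $n$. Letting $n$ and then $K$ tend to infinity, we get
\begin{equation}\label{eq:Psi}
[\Phi]_n\to\Psi(\omega):=\sum_{k\ge1}\max\big(q^{-k}s\Re\omega,\,2^{-k}b\big)\qquad\text{on }\Pi .
\end{equation}

\step{Third step. $\tilde\Phi$ has few zeros in the windows.}
Let $H=FE-E(2\cdot)$ and $R=\max(b,d)/s$. Since $[E(2\cdot)]_n\to2d$, we have $[H]_n\to s\Re\omega+d$ on $\{\Re\omega>R\}$. Therefore
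\[
[H(2^k\cdot)]_n=2^k[H]_{n+k}(\nu^k\cdot)
\]
has a harmonic limit on $\{\Re\omega>\nu^{-k}R\}$, for each $k\ge0$.

By \eqref{eq:Phi} and \eqref{eq:div}, $\tilde\Phi$ divides $\tilde\Phi(2^k\cdot)$, which divides $H(2^k\cdot)$. Hence $0\le\Delta[\tilde\Phi]_n\le\Delta[H(2^k\cdot)]_n$. As $k$ is arbitrary,
\begin{equation}\label{eq:few}
\Delta[\tilde\Phi]_n\to0\qquad\text{in the sense of distributions on }\Pi .
\end{equation}

\step{Fourth step. $\tilde\Phi$ has many zeros in the windows.}
Recall that $\tilde\Phi=c\Phi+E$. If $b>0$, then $[\tilde\Phi]_n\to\Psi$ on a half-plane $\{\Re\omega>R'\}$ on which $\Psi>d$. But $\Psi$ has a corner along each line $\Re\omega=\nu^kb/s$, $k\ge1$. If $b=0$, then
\[
[\tilde\Phi]_n\to\max\Big(\frac{s\Re\omega}{q-1},\,d\Big)\qquad\text{on }\Pi,
\]
and this function has a corner in $\Pi$ because $d>0$. Both cases contradict \eqref{eq:few}.
\end{proof}

\section{An upper bound on the number of indistinguishable rates}\label{sec:up}

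\begin{prop}\label{prop:up}
Let $\gamma>0$ be such that $q=2^{1+1/\gamma}$ is not an integer, and let $B\in\BB_\gamma$. At most $\lfloor q\rfloor$ division rates, $B$ included, are indistinguishable from $B$.
\end{prop}

The idea is that $\Phi(2z)$ grows like $\Phi(z)^q$, while each indistinguishable rate prescribes the value of $\Phi(2z)$ at the zeros of a function as large as $\Phi$. The difficulty is that we know this growth on the positive axis only, and that one of these functions could have few zeros. We handle this with a boundary lemma of a classical type, which we prove for completeness.

\begin{lemma}\label{lem:slope}
Let $w$ be subharmonic on $\Pi=\{\Re\zeta>0\}$, with $w(\zeta)=c\Im\zeta$ for $\Im\zeta<0$. For $0<\varepsilon<x$, set
\[
I_\varepsilon(x)=\frac2{\pi\varepsilon}\int_0^\pi w(x+\varepsilon e^{i\theta})\sin\theta\,d\theta .
\]
As $\varepsilon\downarrow0$, $I_\varepsilon(x)$ decreases to a limit $w'(x)\ge c$, which is upper semicontinuous in $x$. For every $x>0$,
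\[
\varepsilon^{-1}w(x+\varepsilon e^{i\theta})\to w'(x)\sin\theta\qquad\text{in measure on }(0,\pi).
\]
\end{lemma}

\begin{proof}
Subtracting $c\Im\zeta$, we may assume $c=0$. By (S2), $w$ vanishes on the real axis. Take a disc centred on that axis, with closure in $\Pi$, and let $\mu$ be the Riesz measure of $w$ in the disc. It is carried by $\{\Im\eta\ge0\}$. In the upper half-disc, the Riesz decomposition gives
\[
w(\zeta)=w(\zeta)-w(\bar\zeta)=h_0(\zeta)-\int G(\zeta,\eta)\,d\mu(\eta),\qquad G(\zeta,\eta)=\log\frac{|\bar\zeta-\eta|}{|\zeta-\eta|}\ge0,
\]
where $h_0$ is harmonic in the disc and odd in $y=\Im\zeta$. For $\zeta=x+\varepsilon e^{i\theta}$ and $\eta=x+te^{i\varphi}$,
\[
G(\zeta,\eta)=\sum_{n\ge1}\frac2n\Big(\frac{\min(\varepsilon,t)}{\max(\varepsilon,t)}\Big)^n\sin n\theta\,\sin n\varphi .
\]
It follows that
\[
I_\varepsilon(x)=\partial_yh_0(x)-\int\frac{2\Im\eta}{\max(\varepsilon,|\eta-x|)^2}\,d\mu(\eta).
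\]
This is continuous in $x$ and decreases as $\varepsilon\downarrow0$, so its limit $w'$ is upper semicontinuous.

The functions $\varepsilon^{-1}w(x+\varepsilon e^{i\theta})$ are uniformly bounded above for small $\varepsilon$. By Fatou's lemma in $\eta$, their upper limit is at most $w'(x)\sin\theta$. Their integrals over $(0,\pi)$ are nonnegative by the submean inequality at $x$, so Fatou's lemma in $\theta$ gives $w'(x)\ge0$.

Finally, the positive part of $\varepsilon^{-1}w(x+\varepsilon e^{i\theta})-w'(x)\sin\theta$ tends to $0$ in $L^1(\sin\theta\,d\theta)$ by dominated convergence. Since $I_\varepsilon(x)\to w'(x)$, so does the negative part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Let $m=\lfloor q\rfloor+1$ and $\delta=m-q\in(0,1)$. Assume that $B_1=B,B_2,\dots,B_m$ are distinct and indistinguishable. By Lemma~\ref{lem:ref}, there are positive multiples $\phi_j$ of their transforms $\Phi_j$ such that the differences $E_{jk}=\phi_j-\phi_k$, $j\ne k$, are nonzero and of exponential type. We have
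\[
\phi_j(2z)=F_j(z)\phi_j(z),\qquad |\phi_j(z)|\le\phi_j(|z|),\qquad \log\phi_j(r)\sim\sigma r^\rho ,
\]
and we use this $\sigma$ in (S3).

\step{First step. An auxiliary determinant.}
Consider the entire function
\[
D=\det\big(1,\phi_j,\dots,\phi_j^{m-2},F_j\big)_{1\le j\le m},
\]
which satisfies the growth bound of (S3). Let $V$ be the Vandermonde determinant of $\phi_1,\dots,\phi_m$, and let $V_j$ be the one obtained by omitting $\phi_j$. They are products of functions $E_{ik}$, hence nonzero and of exponential type.

Multiply row $j$ of $D$ by $\phi_j$, and write $\phi_j(2z)=\phi_k(2z)+E_{jk}(2z)$ in the last column. For each $k$, this gives
\begin{equation}\label{eq:D}
D\prod_{j}\phi_j=\pm V\phi_k(2\cdot)+\sum_{j\ne k}\pm V_j\,E_{jk}(2\cdot)\prod_{i\ne j}\phi_i .
\end{equation}
On the positive axis, the sum is at most $\exp((m-1+o(1))\sigma r^\rho)$ in modulus. Since $q>m-1$ and $\chi_V(0)=0$, we deduce that $D\not\equiv0$ and $\chi_D(0)\le-\delta$.

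Call \emph{limit family} any tuple $(u_1,\dots,u_m,v)$ of limit functions of $\phi_1,\dots,\phi_m,D$ taken along a common sequence $t_n\to\infty$. Each limit function of one of these $m+1$ functions belongs to such a family. All of them are invariant under complex conjugation.

The only limit function of $E_{jk}$ is $0$. Hence $u=\max(u_j,0)$ does not depend on $j$, and
\begin{equation}\label{eq:max}
u=\max(u_j,0)=\max(u_j,u_k)\qquad(j\ne k).
\end{equation}
Each product in the sum in \eqref{eq:D} contains the factor $\phi_k$. Thus, for each $k$,
\begin{align}
v(z)+\sum_ju_j(z)&\le\max\big(u_k(2z),\,u_k(z)+(m-2)u(z)\big),\label{eq:I}\\
u_k(2z)&\le\max\Big(v(z)+\sum_ju_j(z),\,(m-1)u(z)\Big).\label{eq:II}
\end{align}
These relations are first obtained almost everywhere, and they hold everywhere by (S2).

\step{Second step. The limit families in a sector.}
Let $h(z)=\Re z^\rho$ and $\theta_*=\pi/(2\rho)$. Say that $\theta\in[0,\theta_*)$ is \emph{good} if every limit family satisfies
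\[
u=h,\qquad v=-\delta h\qquad\text{for }|\arg z|\le\theta .
\]
We show that every $\theta<\theta_*$ is good.

On the positive axis, (S1) and (S3) give $u_j(r)=r^\rho$ and $v(r)\le-\delta r^\rho$. Since $q>m-1$, \eqref{eq:II} gives $v(r)\ge-\delta r^\rho$. So $0$ is good. By (S2), an angle $\theta<\theta_*$ which is an increasing limit of good angles is good. It remains to go beyond a given good angle $\theta_0$.

Choose $\varepsilon\in(0,1)$ such that $(m-1)(1+\varepsilon)\le q(1-\varepsilon)$. By (S3) and the continuity of $\chi_{\phi_1}$ and $\chi_D$, there is $\theta_1\in(\theta_0,\theta_*)$ such that every limit family satisfies
\[
u\le(1+\varepsilon)h,\qquad v\le-\delta(1-\varepsilon)h\qquad\text{on }\Sigma=\{z\ne0:|\arg z|<\theta_1\}.
\]
Set $\bar u=\max(u,(1-\varepsilon)h)$. We claim that
\begin{equation}\label{eq:it}
v(z)+m\bar u(z)\le\bar u(2z)\qquad\text{on }\Sigma .
\end{equation}
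Where $\bar u=(1-\varepsilon)h$, the left side is at most $q(1-\varepsilon)h(z)=(1-\varepsilon)h(2z)$. Elsewhere $\bar u=u>0$, so all the $u_j$ equal $u$. By \eqref{eq:I} and the choice of $\varepsilon$, the left side is then at most $\max(u(2z),(m-1)u(z))\le\bar u(2z)$. This proves \eqref{eq:it}.

Since $v\le0$ on $\Sigma$, the series
\[
w(z)=\sum_{n\ge0}m^{-n-1}v(2^nz)
\]
is a decreasing limit of subharmonic functions. It equals $-r^\rho$ on the positive axis, so it is subharmonic on $\Sigma$. We iterate \eqref{eq:it}, and use $m^{-n}\bar u(2^nz)\le(1+\varepsilon)(q/m)^nh(z)\to0$. This gives $\bar u+w\le0$ on $\Sigma$, with equality on the axis.

By the maximum principle $\bar u+w\equiv0$, so $\bar u$ is harmonic. The harmonic function $\bar u-h$ is even under conjugation. It is also odd, by reflection, because it vanishes on the axis. Hence $\bar u=h$ on $\Sigma$. Therefore $u=h$, $w=-h$ and $v=mw-w(2\cdot)=-\delta h$, and all angles below $\theta_1$ are good.

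\step{Third step. Slopes along the edge of the sector.}
Fix one limit family. The variable $\zeta=-iz^\rho$ maps $\{0<\arg z<2\theta_*\}$ onto $\Pi$, and turns $z\mapsto2z$ into $\zeta\mapsto q\zeta$. By the second step and \eqref{eq:max},
\[
u_j=u=-\Im\zeta,\qquad v=\delta\Im\zeta\qquad\text{for }\Im\zeta<0 .
\]
Lemma~\ref{lem:slope} provides finite slopes $u_j'$, $u'$ and $v'\ge\delta$. The slope $u'$ is bounded above on $(0,\infty)$, because $u\le C|\zeta|$ and $u'(x)\le I_{x/2}(x)$.

Fix $x>0$. We evaluate \eqref{eq:max} and \eqref{eq:I} at $x+\varepsilon e^{i\theta}$, divide by $\varepsilon$, and pass to a sequence $\varepsilon\to0$ along which all terms converge for a.e.\ $\theta$. For every $x>0$, we get
\begin{gather}
u'(x)=\max(u_j'(x),0)=\max(u_j'(x),u_k'(x))\qquad(j\ne k),\label{eq:max2}\\
\delta+\sum_ju_j'(x)\le\max\big(q\,u_k'(qx),\,u_k'(x)+(m-2)u'(x)\big).\label{eq:I2}
\end{gather}

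\step{Fourth step. Contradiction.}
Suppose that $u'(x)>0$. Then all the $u_j'(x)$ equal $u'(x)$, and \eqref{eq:I2} forces $u'(qx)\ge(m/q)u'(x)$. By iteration $u'$ is unbounded, which is false. Thus $u'\equiv0$.

By \eqref{eq:max2}, at each $x$ all the $u_j'(x)$ are nonpositive and at most one is negative. By \eqref{eq:I2} their sum is at most $-\delta$, so exactly one is negative. The sets $\{u_j'<0\}$ therefore form a partition of $(0,\infty)$. They are open by upper semicontinuity, so one of them, say that of index $k$, is the whole half-line.

For this $k$, \eqref{eq:I2} reads $\delta+u_k'(x)\le\max(qu_k'(qx),u_k'(x))$. Consequently
\[
\delta+u_k'(x)\le q\,u_k'(qx)\le u_k'(qx)\qquad\text{for all }x>0 .
\]
Then $u_k'(q^nx)\ge u_k'(x)+n\delta$, which contradicts $u_k'\le0$.
\end{proof}

\section{Construction of indistinguishable rates}\label{sec:ex}

\subsection{Rates of polynomial growth}

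\begin{prop}\label{prop:ex}
Let $\gamma>0$, $\ell>0$, and let $m$ be an integer with $2\le m<2^{1+1/\gamma}$. There exist $m$ distinct, positive and continuous rates in $\BB_\gamma$ that are indistinguishable above $\ell$.
\end{prop}

Together with Proposition~\ref{prop:up}, this gives the exact count.

\begin{corollary}\label{cor}
If $\gamma>0$ and $2^{1+1/\gamma}$ is not an integer, the largest number of mutually indistinguishable rates in $\BB_\gamma$ is $\lfloor2^{1+1/\gamma}\rfloor$. It is $2$ for $\gamma>1/\log_2(3/2)$, and $3$ for $1<\gamma<1/\log_2(3/2)$.
\end{corollary}

The construction is modelled on the Poincar\'e equation $\phi(2z)=P(\phi(z))$, familiar from Galton--Watson limits \cite{Harris}. If $w$ is a fixed point of the polynomial $P$, then $\phi(z)-w$ divides $\phi(2z)-w$. Most of the work below goes into making the densities positive.

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
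A change of the unit of size preserves $\BB_\gamma$, so it is enough to treat one value of $\ell$.

\step{First step. Control of overshoots.}
For a positive random variable $Y$, let $\Omega(Y)$ be the smallest constant such that
\[
\E[e^{Y-x};Y>x]\le\Omega(Y)\,\PP(Y>x)\qquad\text{for all }x\ge0 .
\]
Jensen's inequality gives $\Omega(\theta Y)\le\Omega(Y)^\theta$ for $0<\theta\le1$. If $Z=\sum_nY_n$ is a sum of independent positive variables, then
\begin{equation}\label{eq:over}
\Omega(Z)\le\E[e^Z]\,\sup_n\Omega(Y_n).
\end{equation}
To see this, split $\{Z>x\}$ according to the first index $n$ at which the partial sum exceeds $x$. Apply the definition of $\Omega(Y_n)$ conditionally on the previous terms, and bound the exponential moment of the later terms by $\E[e^Z]$.

Let $T$ satisfy $\PP(T>t)=e^{-t^{1+\gamma}}$, and set $M=\E[e^T]$. Since $\PP(T>x+t)\le\PP(T>x)\PP(T>t)$, we have $\Omega(T)=M$. Set
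\[
C=4^mM^2,\qquad L=\log(2C),
\]
and let $\alpha$ be the probability density on $[0,\infty)$ proportional to $(3L-a)^+e^{-3a}$. As $e^{3a}\alpha(a)$ is nonincreasing, the overshoots of this law are stochastically smaller than an exponential variable of parameter $3$. Its constant $\Omega$ is thus at most $3/2$.

Let $\mathcal P$ be the set of laws of positive variables $A$ having a density bounded by $\alpha(0)+1$, and such that $\E[e^A]\le2$ and $\Omega(A)\le C$. It contains $\alpha$, and it is convex and tight. It is weakly closed, by Fatou's lemma and because the limits have no atoms. Hence it is weakly compact.

\step{Second step. A fixed point.}
Given $(f_1,\dots,f_m)\in\mathcal P^m$, let $X_1,\dots,X_m$ be the corresponding birth sizes, independent of each other and of $T$. Set
\[
Y_j=\sum_{i\ne j}X_i,\qquad Z_j=Y_j+T .
\]
By convexity, $\E[e^{X_i}]\le2$. The variable $Z_j$ is the sum of $T$ and of increments multiplied by factors $2^{-k}\le1/2$. So \eqref{eq:over} gives
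\[
\Omega(Z_j)\le2^{m-1}M\sqrt C=C/2 .
\]
For $a\ge0$, define
\[
r_j(a)=\PP(a-2L<Z_j\le a-L)-\PP(a-L<Y_j\le a),\qquad Q_j(a)=\PP(Z_j>a-2L)>0 .
\]
The function $r_j$ is continuous and has integral zero. For $a\ge2L$,
\[
\PP(Y_j>a-L)\le\PP(Z_j>a-L)\le e^{-L}\Omega(Z_j)Q_j(a)\le Q_j(a)/4 .
\]
Therefore
\begin{equation}\label{eq:r}
Q_j/2\le r_j\le Q_j\ \text{ on }[2L,\infty),\qquad |r_j|\le1=Q_j\ \text{ on }[0,2L].
\end{equation}
Set $f_j^\sharp=\alpha+(\kappa/j)\,r_j$, with $0<\kappa\le\min(1,\alpha(2L)/2)$. By \eqref{eq:r}, this is a positive continuous probability density, bounded by $\alpha(0)+1$. Let us check that it lies in $\mathcal P$ when $\kappa$ is small.

For $x\ge2L$, the bound on $\Omega(Z_j)$ gives $\int_x^\infty e^{a-x}Q_j(a)\,da\le(C/2-1)Q_j(x)$. Integrating this inequality from $x$ to infinity, we find $\int_x^\infty e^{a-x}Q_j(a)\,da\le\frac C2\int_x^\infty Q_j$. With \eqref{eq:r} and the bound for $\alpha$, this yields
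\[
\int_x^\infty e^{a-x}f_j^\sharp(a)\,da\le C\int_x^\infty f_j^\sharp .
\]
For $x\le2L$, write $\bar\alpha(x)=\int_x^\infty\alpha\ge\bar\alpha(2L)>0$. Then
\[
\int_x^\infty e^{a-x}f_j^\sharp(a)\,da\le\tfrac32\bar\alpha(x)+\kappa Ce^{2L},\qquad \int_x^\infty f_j^\sharp\ge\bar\alpha(x)-2L\kappa .
\]
We fix $\kappa$, depending only on $m$ and $\gamma$, so small that the ratio of these two integrals is at most $2$. The case $x=0$ is the required exponential moment, and so $f_j^\sharp\in\mathcal P$.

The map $(f_j)\mapsto(f_j^\sharp)$ is weakly continuous. Indeed, the means are bounded on $\mathcal P$, so the series defining $X_i$ converges uniformly in mean. Weak convergence of the $f_i$ thus implies that of the $X_i$, and then pointwise convergence of the $r_j$. The Schauder--Tychonoff theorem provides a fixed point $(f_1,\dots,f_m)$. We set $B_j(a)=f_j(a)/\int_a^\infty f_j$, which is a positive continuous division rate.

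\step{Third step. The rates are indistinguishable.}
All the $\Phi_j(1)$ are finite. If all the $\Phi_j(r)$ are finite, then so are the $F_j(r)$ by \eqref{eq:r}, and hence the $\Phi_j(2r)$. These transforms are therefore entire. The fixed point equation reads
\[
F_j=\hat\alpha+\frac Kj\prod_{i\ne j}\Phi_i,\qquad K(z)=\kappa\,\frac{e^{Lz}-1}z\,\big(e^{Lz}\,\E[e^{zT}]-1\big).
\]
Multiplying by $j\Phi_j$, we get
\begin{equation}\label{eq:poinc}
j\Phi_j(2z)=\hat\alpha(z)\,j\Phi_j(z)+K(z)\prod_{i=1}^m\Phi_i(z).
\end{equation}
The last term does not depend on $j$. Hence $E_j=j\Phi_j-\Phi_1$ satisfies $E_j(2z)=\hat\alpha(z)E_j(z)$, and
\[
E_j(z)=(j-1)\prod_{k\ge1}\hat\alpha(2^{-k}z).
\]
This is the transform of a measure carried by $[0,3L]$, so $jp_{B_j}=p_{B_1}$ a.e.\ on $(3L,\infty)$. By Lemma~\ref{lem:ref}, the rates are indistinguishable above $6L$. They are distinct because $\PP(X_1>3L)>0$.

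\step{Fourth step. Growth of the rates.}
By the third step, $\log\Phi_j(r)=\log\Phi_1(r)+O(r)$. Lemma~\ref{lem:ref}(ii), applied to the law of $T$, gives $\log K(r)\sim s_0r^\rho$ with $s_0>0$. The last term of \eqref{eq:poinc} thus dominates as $r\to+\infty$, and $y(r)=r^{-\rho}\log\Phi_1(r)$ satisfies
\[
q\,y(2r)=m\,y(r)+s_0+o(1).
\]
Since $m<q$ and $y$ is locally bounded on $(0,\infty)$, $y(r)$ tends to $s_0/(q-m)$. By Lemma~\ref{lem:ref}(ii), every $B_j$ belongs to $\BB_\gamma$.
\end{proof}

\subsection{Constant rates}

The count in Corollary~\ref{cor} tends to infinity as $\gamma\to0$. At $\gamma=0$, even the pure power law is no longer identified.

\begin{prop}\label{prop:const}
For every $\ell>0$, a positive constant rate is indistinguishable above $\ell$ from a continuum of division rates.
\end{prop}

\begin{proof}
By scaling we may take $B\equiv1$. Then $F(z)=1/(1-z)$ for $\Re z<1$, and
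\[
1/\Phi(z)=\prod_{k\ge1}(1-2^{-k}z)=\sum_{n\ge0}e_n(-z)^n,\qquad e_n=\frac{2^{-n(n+1)/2}}{\prod_{k=1}^n(1-2^{-k})} .
\]
Let $\eta\ne0$ be a real function supported in $(0,\ell/2)$, with integral zero and $|\eta^{(n)}|\le C^{n+1}(n!)^2$ for all $n$. The derivative of a Gevrey bump is an example. The series $\psi=\sum e_n\eta^{(n)}$ converges uniformly, and $\hat\psi=\hat\eta/\Phi$. In particular $\hat\psi(0)=0$.

For small $\varepsilon$, a Neumann series in the convolution algebra $L^1(\mathbb R_+,e^ada)$ provides a real function $r$, of norm less than $1$, such that
\[
1+\hat r(z)=\frac{1+\varepsilon\hat\psi(2z)}{1+\varepsilon\hat\psi(z)}\qquad(\Re z\le1).
\]
The function $\tilde f(a)=e^{-a}\big(1+\int_0^ar(y)e^y\,dy\big)$ is positive, bounded by $2e^{-a}$, and has transform $F(1+\hat r)$. It is thus a probability density, and it defines a division rate $\tilde B$. The product \eqref{eq:Phi} telescopes to
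\[
\tilde\Phi=\Phi\,(1+\varepsilon\hat\psi)=\Phi+\varepsilon\hat\eta .
\]
So $p_{\tilde B}=p_B+\varepsilon\eta$, and we conclude with Lemma~\ref{lem:ref}(i).
\end{proof}

\section{Discussion}\label{sec:disc}

In the incremental model, the sizes of the largest cells can carry much more than the behaviour of $B$ at infinity. For $B\in\BB_\gamma$ and noninteger $q$, they fix the whole division rate up to at most $\lfloor q\rfloor$ possibilities, however high the threshold is. The cause is the feature that makes the deconvolution of \cite{DOR} unusual: the law by which one deconvolves is itself built from the unknown.

\subsubsection*{Integer values of $q$}

Corollary~\ref{cor} leaves out the exponents $\gamma=1/\log_2(n/2)$, $n=3,4,\dots$, among which is $\gamma=1$. Propositions~\ref{prop:loc}, \ref{prop:uni} and \ref{prop:ex} hold for them. In the proof of Proposition~\ref{prop:up}, however, the two parts of the right side of \eqref{eq:D} may then have the same size, and we cannot exclude $D\equiv0$. We do not know whether the number of indistinguishable rates is finite in this case.

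\subsubsection*{From identification to estimation}

All our statements concern exact data for the steady profile, with exponential growth and equal division. They provide no estimator and no stability inequality. The inverse problem is already severely ill-posed without truncation, so one should not expect a precise reconstruction from the far tail of a finite sample. It would be useful to quantify the loss when the threshold removes only a small fraction of the cells. It is also open whether the count survives unequal division, for which $\Phi(z)$ need not divide $\Phi(2z)$.

\begin{thebibliography}{99}
\bibitem{Azarin} V. Azarin. \emph{Growth Theory of Subharmonic Functions}. Birkh\"auser, 2009.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{Blank} N. Blank. On a uniqueness property of second convolutions. \emph{Math. Scand.} 104 (2009), 182--187.
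\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{DH} M. Doumic and M. Hoffmann. Individual and population approaches for calibrating division rates in population dynamics: application to the bacterial cell cycle. arXiv:2108.13155.
\bibitem{DHRR} M. Doumic, M. Hoffmann, P. Reynaud-Bouret and V. Rivoirard. Nonparametric estimation of the division rate of a size-structured population. \emph{SIAM J. Numer. Anal.} 50 (2012).
\bibitem{DOR} M. Doumic, A. Olivier and L. Robert. Estimating the division rate from indirect measurements of single cells. arXiv:1907.05108.
\bibitem{ES} A. Eremenko and M. Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. \emph{St. Petersburg Math. J.} 3 (1992).
\bibitem{GM} P. Gabriel and H. Martin. Steady distribution of the incremental model for bacteria proliferation. arXiv:1803.04950.
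\bibitem{Genthon} A. Genthon. Analytical cell size distribution: lineage-population bias and parameter inference. arXiv:2206.06146.
\bibitem{GOU} S. Gerg\"un, I. V. Ostrovskii and A. Ulanovskii. On the Titchmarsh convolution theorem. \emph{Ark. Mat.} 40 (2002), 55--71.
\bibitem{Harris} T. E. Harris. Branching processes. \emph{Ann. Math. Statist.} 19 (1948).
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Kw} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. arXiv:1902.08481.
\bibitem{Ost} I. V. Ostrovskii. Generalization of the Titchmarsh convolution theorem and complex-valued measures uniquely determined by their restriction to a half-line. Lecture Notes in Math. 1155, Springer, 1985, 256--283.
\bibitem{Paris} R. B. Paris. Some remarks on the theorems of Wright and Braaksma on the Wright function ${}_p\Psi_q(z)$. arXiv:1708.04824.
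\bibitem{PZ} B. Perthame and J. P. Zubelli. On the inverse problem for a size-structured population model. \emph{Inverse Problems} 23 (2007).
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Jun} S. Taheri-Araghi et al. Cell-size control and homeostasis in bacteria. \emph{Curr. Biol.} 25 (2015).
\bibitem{Ul} A. M. Ulanovskii. On a unique characterization of the convolution of homotypical distributions via restriction to half-axes. \emph{Theory Probab. Appl.} 32 (1987), 125--127.
\bibitem{Wright} E. M. Wright. The asymptotic expansion of the generalized hypergeometric function. \emph{Proc. London Math. Soc.} 46 (1940), 389--408.
\end{thebibliography}

\end{document}
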